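# On the least degree of efficient U-statistics for Gamma and Beta distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the data are i.i.d. Gamma, with unknown shape $\alpha$ and unknown rate $\lambda$. The Ye–Chen estimator of $1/\lambda$ is a $U$-statistic of degree two, and its asymptotic efficiency falls slightly short of one. Among square-integrable kernels, we determine the least degree that gives full efficiency. There is a kernel of degree five whose $U$-statistic is unbiased and asymptotically attains the Cramér–Rao bound at every parameter value. No kernel of degree four or less does this on any nonempty open set of parameters. The same threshold holds for the parameter $1/(\alpha+\beta)$ of the Beta distribution. For the Gamma parameters $\alpha$, $1/\alpha$ and $\lambda$, no finite degree suffices on the whole parameter space. On the region $\alpha>\alpha_0$, the least degree is $2/\alpha_0+O(1)$ for the first two and $4/\alpha_0+O(1)$ for the third.

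*MSC*: Primary 62F10, 62F12; Secondary 33B15.

*Key words and phrases*: $U$-statistics; unbiased estimation; asymptotic efficiency; Stein-type covariance identity; trigamma function.

## 1 Introduction

Write $\mathcal G(\alpha,\lambda)$ for the law with density
$$f_\theta(x)=\frac{\lambda^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\lambda x},\qquad x>0,$$
where $\theta=(\alpha,\lambda)\in\Theta=(0,\infty)^2$, and put $\psi_1=(\log\Gamma)''$. Papadatos (2022) found the uniformly minimum variance unbiased estimators (UMVUEs) of $\alpha$, $\lambda$, $1/\alpha$ and $1/\lambda$. With two observations, the UMVUE of $1/\lambda$ is $\frac12(X_1-X_2)(\log X_1-\log X_2)$, and he observed that the $U$-statistic with this kernel is the estimator of Ye and Chen (2017). Its asymptotic efficiency is $\psi_1(\alpha)/(\alpha^2\psi_1(\alpha)^2-1)$, whose numerical minimum is about $96.4\%$. By completeness, it is the only unbiased $U$-statistic of degree two. Efficient estimators of other kinds are known, among them the maximum likelihood estimator and the two-step Stein estimators of Ebner *et al.* (2023).

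We ask how far the $U$-statistic method itself can be taken: can one fixed kernel remove the loss at all parameter values simultaneously? It is classical that $U$-statistics are efficient in the unrestricted nonparametric model; see, e.g., Dette and Han (2026). In a parametric model the requirement is much stronger, since the first Hoeffding projection must lie in the span of the scores for every $\theta$. Polynomials in the mean-value parameters trivially admit such kernels, but $1/\lambda$ is not of this form. We know of no earlier result on this question.

In Section 2 we prove that, among square-integrable kernels, the least degree that works for $1/\lambda$ is exactly five (Theorem 2.1). The construction spends three observations on Stein's covariance identity. The other two give an *unbiased* estimator of the optimal test function of Ebner *et al.* The lower bound comes from an algebraic identity in four variables, which would force a false difference equation on $\psi_1$. For $\alpha$, $1/\alpha$ and $\lambda$ no degree works on all of $\Theta$, and we find the least degree on $\{\alpha>\alpha_0\}$ up to an absolute additive constant (Theorem 2.2).

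For the Beta density
$$f_\theta(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\alpha,\beta)},\qquad 0<x<1,\quad \theta=(\alpha,\beta)\in\Theta,$$
Papadatos (2022) built estimators of $\alpha$ and $\beta$ from a $U$-statistic of degree two for $1/(\alpha+\beta)$. These estimators also appear in Tamae *et al.* (2020) and Chen and Xiao (2022). Oikonomidis and Trevezas (2026) proved that they always have smaller asymptotic variances than the moment estimators. In Section 3 we show that the least degree of an efficient square-integrable kernel for $1/(\alpha+\beta)$ is again five (Theorem 3.1). The main new ingredient is that the determinant of the Beta information matrix has no zeros for *complex* $\alpha,\beta$ with positive real parts.

## 2 Efficient U-statistics for the parameters of the Gamma distribution

Up to and including Proposition 2.1, everything applies to both models. The variables $X,X_1,X_2,\dots$ are i.i.d. with density $f_\theta$ and mean $\mu$, and $J$ is the information matrix of one observation. A hat denotes the Laplace transform. The constants $C_\varepsilon$ may change from line to line.

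A *kernel of degree $m$* is a Borel function $K(x_1,\dots,x_m)$ that depends on neither $\theta$ nor $n$. Its $U$-statistic $U_n$ is the average of $K$ over all ordered $m$-tuples of distinct observations among $X_1,\dots,X_n$. If $E_\theta K^2<\infty$, put
$$\pi_\theta K(x)=\sum_{j=1}^m\{E_\theta(K\mid X_j=x)-E_\theta K\}.$$
By Hoeffding (1948), $n\operatorname{Var}_\theta U_n=E_\theta[\pi_\theta K(X)]^2+O(1/n)$.

**Definition 2.1.** Let $\Theta_0\subset\Theta$ be open and nonempty. A kernel $K$ is *efficient for $h$ on $\Theta_0$* if, for every $\theta\in\Theta_0$,
$$E_\theta K^2<\infty,\qquad E_\theta K=h(\theta),\qquad \lim_{n\to\infty}n\operatorname{Var}_\theta U_n=\nabla h^TJ^{-1}\nabla h .$$

Symmetrizing $K$ or adding idle variables does not change $U_n$. Thus an efficient kernel of degree $m$ gives a symmetric efficient kernel of every degree $m'\ge m$. We write
$$\phi_\theta(x)=\nabla h^TJ^{-1}\nabla_\theta\log f_\theta(x)$$
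for the efficient influence function of $h$.

**Lemma 2.1.** (a) A kernel that is square-integrable and unbiased for $h$ on $\Theta_0$ is efficient there if and only if $\pi_\theta K=\phi_\theta$ a.e., for every $\theta\in\Theta_0$.

(b) Let $h$ be real-analytic on $\Theta$, and let $K$ be symmetric, of degree $m$, and efficient for $h$ on $\Theta_0$. Fix $\theta_0\in\Theta_0$ and put $D=\{\theta:2\theta-\theta_0\in\Theta\}$. Suppose that $X_1$ has parameter $\theta'\in D$ and that $X_2,\dots,X_m$ have parameter $\theta\in D$. Then the mean of $K$ is
$$\Psi(\theta',\theta):=h(\theta)+\frac1mE_{\theta'}\phi_\theta(X).\tag{2.1}$$

**Proof:** For $\theta\in D$, the ratio $f_\theta/f_{\theta_0}$ is square-integrable under $\theta_0$. By the Cauchy–Schwarz inequality, $K$ is integrable whenever all its arguments have parameters in $D$. Up to normalizing constants, its mean is an absolutely convergent Laplace transform. It is therefore real-analytic and may be differentiated under the integral sign.

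Differentiation gives $E_\theta[\pi_\theta K(X)\nabla_\theta\log f_\theta(X)]=\nabla h$. Hence $\phi_\theta$ is the orthogonal projection of $\pi_\theta K$ on the span of the scores, which proves (a).

In (b), part (a) gives $E_\theta(K\mid X_1=x)=h(\theta)+\phi_\theta(x)/m$ for $\theta\in\Theta_0$. This proves the claim on $D\times(D\cap\Theta_0)$, and analyticity extends it to the connected set $D\times D$. ∎

We now use the following notation.

| Model | $\kappa$ | $\tau(x)$ | $\ell(x)$ |
|---|---|---|---|
| Gamma | $1/\lambda$ | $x$ | $\log x$ |
| Beta | $1/(\alpha+\beta)$ | $x(1-x)$ | $\log(x/(1-x))$ |

In both models $\tau\ell'=1$ and $\kappa(\tau f_\theta)'=(\mu-x)f_\theta$. The Stein-type identity (Afendras *et al.*, 2011) states that
$$\operatorname{Cov}_\theta(X,w(X))=\kappa E_\theta[\tau(X)w'(X)]\tag{2.2}$$
for locally absolutely continuous $w$ with $E_\theta\tau(X)|w'(X)|<\infty$. For square-integrable $u$ define
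$$\mathcal S_\theta u(x)=\frac{\operatorname{Cov}_\theta(\mathbf 1_{\{X>x\}},u(X))}{\tau(x)f_\theta(x)}
=\frac1{\tau(x)f_\theta(x)}\iint_{a<x<b}(u(b)-u(a))f_\theta(a)f_\theta(b)\,da\,db.\tag{2.3}$$
Taking $h=\kappa$, set $w_\theta=\kappa^{-1}\mathcal S_\theta\phi_\theta$. This is a linear combination of the optimal functions of Ebner *et al.* (2023, Section 3.2).

**Proposition 2.1.** Let $W(x)=W(x;y_1,y_2)$ be Borel and continuously differentiable in $x$. Assume that for each $\theta\in\Theta$ the difference $E_\theta W(x;X_1,X_2)-w_\theta(x)$ is constant in $x$. Assume also that, for every $\varepsilon>0$,
$$|W(x)|+\tau(x)|W'(x)|\le C_\varepsilon(1+|\log\tau(x)|)\prod_{i=1}^2\big(\tau(y_i)^{\varepsilon}+\tau(y_i)^{-\varepsilon}\big).\tag{2.4}$$
Then, with $W=W(\,\cdot\,;x_4,x_5)$, the kernel
$$K(x_1,\dots,x_5)=\frac{x_1-x_2}{2}\Big\{W(x_1)-W(x_2)+\big(\ell(x_1)-\ell(x_2)\big)\big(1-\tau(x_3)W'(x_3)\big)\Big\}\tag{2.5}$$
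has finite moments of all orders and is efficient for $\kappa$ on $\Theta$.

**Proof:** The moments are finite by (2.4). Differentiating $\tau f_\theta w_\theta$ gives
$$(x-\mu)w_\theta(x)-\kappa\tau(x)w_\theta'(x)=\phi_\theta(x).\tag{2.6}$$
For smooth, increasing, square-integrable $v$, Fubini's theorem and (2.3) give
$$\kappa E_\theta[\tau(X)v'(X)w_\theta(X)]=\operatorname{Cov}_\theta(v(X),\phi_\theta(X)).$$

First take $v=\ell$. Once centred, this is the score in a direction along which $\kappa$ is constant, so $E_\theta w_\theta(X)=0$. Next take $v(x)=x$ in the Gamma case and $v(x)=-\log(1-x)$ in the Beta case. Then $\tau v'=x$, and the centred $v$ is minus the score of the second parameter, so the covariance is $\kappa^2$. Hence $\operatorname{Cov}_\theta(X,w_\theta(X))=\kappa$. Taking expectations in (2.6) now yields $E_\theta[\tau(X)w_\theta'(X)]=1$.

Applying (2.2) to $W$ and to $\ell$, we find $E_\theta(K\mid X_4,X_5)=\kappa$. Thus $K$ is unbiased, and its last two variables contribute nothing to $\pi_\theta K$. For the first three variables we may integrate out $X_4,X_5$, which replaces $W$ by $w_\theta$ in (2.5). The first term then contributes $(x-\mu)w_\theta(x)-\kappa$. The second term is a product of independent factors with means $\kappa$ and $0$, so it contributes $\kappa(1-\tau(x)w_\theta'(x))$. By (2.6) the sum is $\phi_\theta$, and Lemma 2.1(a) applies. ∎

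For the rest of this section the model is $\mathcal G(\alpha,\lambda)$. Put $q(\alpha)=1/(\alpha\psi_1(\alpha)-1)$. Then
$$J^{-1}=q(\alpha)\begin{pmatrix}\alpha&\lambda\\ \lambda&\lambda^2\psi_1(\alpha)\end{pmatrix},$$
and for $h=1/\lambda$ we have
$$\phi_\theta(x)=q(\alpha)\Big\{\psi_1(\alpha)(x-\mu)-\frac{\log x-E_\theta\log X}{\lambda}\Big\},\qquad
w_\theta=q(\alpha)\{\psi_1(\alpha)-\mathcal S_\theta\log\}.\tag{2.7}$$

Recall that $\psi_1=\hat\chi$, where $\chi(t)=t/(1-e^{-t})$. The function
$$\xi(t)=2\chi''(t)=\frac{(t/2)\coth(t/2)-1}{\sinh^2(t/2)}$$
is a bounded probability density on $(0,\infty)$. Integration by parts gives
$$z\psi_1(z)=1+\widehat{\chi'}(z),\qquad z^2\psi_1(z)-z=\tfrac12(1+\hat\xi(z)),\qquad \operatorname{Re}z>0.\tag{2.8}$$
Consequently
$$q(\alpha)=\alpha(2+\hat\eta(\alpha)),\qquad \eta=2\sum_{j\ge1}(-1)^j\xi^{*j}.\tag{2.9}$$
Since $\xi^{*j}(t)\le\|\xi\|_\infty\hat\xi(\varepsilon)^{j-1}e^{\varepsilon t}$ and $\hat\xi(\varepsilon)<1$, we have $|\eta(t)|\le C_\varepsilon e^{\varepsilon t}$ for every $\varepsilon>0$.

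**Lemma 2.2.** Let $c$ be Borel, with $E_\theta\int_0^\infty e^{-\alpha t}|c(X,t)|\,dt<\infty$, and define
$$\mathcal Tc(y_1,y_2)=\frac{y_2-y_1}{2}\int_{y_1}^{y_2}c\Big(s,\log\frac{s(y_1+y_2-s)}{y_1y_2}\Big)\frac{ds}{s(y_1+y_2-s)}.$$
Then $E_\theta\mathcal Tc(X_1,X_2)=E_\theta\int_0^\infty e^{-\alpha t}c(X,t)\,dt$.

**Proof:** Write the right side as $\iiint c(s,t)e^{-\alpha t}f_\theta(s)f_\theta(y)\,ds\,dy\,dt$. For fixed $s$, substitute $Y=s+y$ and $Z=sye^{-t}$. The measure multiplying $c$ becomes
$$\frac{\lambda^{2\alpha}}{\Gamma(\alpha)^2}Z^{\alpha-1}e^{-\lambda Y}\,dY\,dZ\,\frac{ds}{s(Y-s)}.$$
The condition $t>0$ says that $s$ lies between the roots of $s^2-Ys+Z$. It remains to note that $(X_1+X_2,X_1X_2)$ has density $2\lambda^{2\alpha}\Gamma(\alpha)^{-2}Z^{\alpha-1}e^{-\lambda Y}(Y^2-4Z)^{-1/2}$. ∎

The case $c\equiv1$ gives $T_2=(y_2-y_1)\log(y_2/y_1)/(y_1+y_2)$, the estimator of $1/\alpha$ in Papadatos (2022, Remark 2.2).

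**Proposition 2.2.** For $r>0$ and $t\ge0$, let
$$k(r,t)=\int_0^\infty\frac{dz}{z^2+(1+r)z+re^{-t}},$$
$$c(r,t)=2k_t(r,t)+\eta(t)k(r,0)+\int_0^t\eta(t-u)k_t(r,u)\,du,$$
where $k_t=\partial k/\partial t$. Put $c_x(s,t)=c(x/s,t)$. Then
$$W(x;y_1,y_2)=-2k(x/y_1,0)-\mathcal Tc_x(y_1,y_2)$$
satisfies the assumptions of Proposition 2.1.

**Proof:** Let $Q$ be the denominator in the definition of $k$. Since $Q\ge(z+1)(z+re^{-t})$, we have $k\le1+|\log r|+t$. Each of $|\partial_tQ|$, $|r\partial_rQ|$ and $|r\partial_r\partial_tQ|$ is at most $Q$. Therefore
$$|k_t|\le k,\qquad |r\partial_rk|\le k,\qquad |r\partial_rk_t|\le3k,$$
and so $|c|+|r\partial_rc|\le C_\varepsilon e^{\varepsilon t}(1+|\log r|)$. In the integral defining $\mathcal Tc_x$, the variable $s$ lies between $y_1$ and $y_2$, and $e^t\le(y_1+y_2)^2/(y_1y_2)$. The total weight is $T_2\le|\log(y_2/y_1)|$. These bounds justify differentiation in $x$ and prove (2.4).

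In (2.3), with $u=\log$, substitute $s=a+b-x$ and $se^{-t}=ab/x$. This maps $\{0<a<x<b\}$ bijectively onto $\{s,t>0\}$. Indeed, $a$ and $b$ are the roots of $z^2-(s+x)z+sxe^{-t}$, a quadratic that is positive at $0$ and negative at $x$. Moreover,
$$\frac{da\,db}{ab}=\frac{ds\,dt}{b-a},\qquad \frac{s\log(b/a)}{b-a}=\int_0^\infty\frac{s\,dz}{(z+a)(z+b)}=k(x/s,t).$$
It follows that
$$\mathcal S_\theta\log(x)=E_\theta\int_0^\infty e^{-\alpha t}k(x/X,t)\,dt .$$
By (2.9) and an integration by parts,
$$q(\alpha)\int_0^\infty e^{-\alpha t}k(r,t)\,dt=2k(r,0)+\int_0^\infty e^{-\alpha t}c(r,t)\,dt .$$
Lemma 2.2 now gives $E_\theta W(x;X_1,X_2)=-q(\alpha)\mathcal S_\theta\log(x)$. By (2.7), this differs from $w_\theta(x)$ by a constant. ∎

We can now settle the case of the scale parameter.

**Theorem 2.1.** In the model $\mathcal G(\alpha,\lambda)$ there is a kernel of degree five, with finite moments of all orders, that is efficient for $1/\lambda$ on $\Theta$. No kernel of degree at most four is efficient for $1/\lambda$ on any nonempty open subset of $\Theta$.

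**Proof:** The first assertion follows from Propositions 2.1 and 2.2.

For the second, suppose that $K$ is symmetric, of degree four, and efficient on $\Theta_0$. After rescaling the data, we may assume that $(\alpha,1)\in\Theta_0$ for all $\alpha$ in an interval.

Let $s_i$ and $p_i$ be the sum and the product of the three variables other than $x_i$, and put $G(x,s)=s^3+3xs^2-9x^2s-3x^3$. Then
$$\sum_{i=1}^4\{G(x_i,s_i)-24p_i\}=0.\tag{2.10}$$
To see this, let $e_j$ denote the elementary symmetric functions of $x_1,\dots,x_4$. We have $G(x_i,s_i)=e_1^3-12e_1x_i^2+8x_i^3$ and $\sum p_i=e_3$. Thus (2.10) is Newton's identity $6e_3=e_1^3-3e_1\sum x_i^2+2\sum x_i^3$. Since $K$ is symmetric, we obtain
$$E_{(\alpha,1)}[K\,G(X_1,X_2+X_3+X_4)]=24E_{(\alpha,1)}[KX_2X_3X_4].\tag{2.11}$$

Lemma 2.1(b) determines both sides. For $\theta'=(\alpha,\lambda')$ and $\theta=(\alpha,\lambda)$, with $\lambda',\lambda$ near $1$, it gives
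$$E_{(\alpha,1)}\big[Ke^{(1-\lambda')X_1+(1-\lambda)(X_2+X_3+X_4)}\big]
=\frac{\lambda'^{-\alpha}\lambda^{-3\alpha}}4\Big\{\frac3\lambda+\frac1{\lambda'}+q(\alpha)\Big(\frac1{\lambda'}-\frac1\lambda-\frac1\lambda\log\frac\lambda{\lambda'}\Big)\Big\}.$$
Apply $G(-\partial_{\lambda'},-\partial_\lambda)$ at $\lambda'=\lambda=1$. This operation sends $\lambda'^{-u}\lambda^{-v}$ to
$$P(u,v)=v(v+1)(v+2)+3uv(v+1)-9u(u+1)v-3u(u+1)(u+2),$$
and it sends $\lambda'^{-u}\lambda^{-v}\log(\lambda/\lambda')$ to $P_u-P_v=-24uv-12u-12v-8$. The values we need are
$$\begin{aligned}
P(\alpha,3\alpha+1)&=24\alpha^3+36\alpha^2+24\alpha+6,\\
P(\alpha+1,3\alpha)&=24\alpha^3-36\alpha^2-72\alpha-18,\\
(P_u-P_v)(\alpha,3\alpha+1)&=-72\alpha^2-72\alpha-20.
\end{aligned}$$
Hence the left side of (2.11) is $24\alpha^3+18\alpha^2-(6\alpha+1)q(\alpha)$.

Since $xf_{(\alpha,1)}=\alpha f_{(\alpha+1,1)}$ and $(\alpha+1,1)\in D$, the right side of (2.11) is
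$$24\alpha^3\Psi\big((\alpha,1),(\alpha+1,1)\big)=24\alpha^3-\frac{6\alpha^3}{\alpha+1}+\frac{6\alpha^2q(\alpha+1)}{\alpha+1}.$$
Equating the two expressions, we get
$$(6\alpha+1)(\alpha+1)q(\alpha)+6\alpha^2q(\alpha+1)=24\alpha^3+18\alpha^2.\tag{2.12}$$
This holds on an interval, and therefore for all $\alpha>0$ by analyticity. But $q(\alpha)\sim\alpha$ as $\alpha\to0$. Dividing (2.12) by $\alpha$ and letting $\alpha\to0$ gives $1=0$. ∎

The other three parameters behave differently.

**Theorem 2.2.** For $\alpha_0>0$, let $m(h)$ be the least degree of a kernel that is efficient for $h$ on $\{\alpha>\alpha_0,\ \lambda>0\}$. Put $N=\max\{6,\lceil2/\alpha_0\rceil\}$. Then
$$1+\frac2{\alpha_0}\le m(1/\alpha)\le N+5,\qquad
1+\frac2{\alpha_0}\le m(\alpha)\le N+11,\qquad
1+\frac4{\alpha_0}\le m(\lambda)\le2N+5.$$
On the whole of $\Theta$, no kernel of any degree is efficient for $\lambda$ or for a nonconstant function of $\alpha$.

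**Proof:** *Lower bounds.* The function $\phi_\theta$ is a linear combination of $1$, $\log x$ and $x$. The coefficient of $x$ has the form $a(\alpha)\lambda^j$. For $h=h(\alpha)$ we have $j=1$ and $a=-qh'$. For $h=\lambda$ we have $j=2$ and $a=-q\psi_1$.

Choose a bounded function $b$ on $[1,2]$ that is orthogonal to $1$ and $\log x$ and satisfies $\int_1^2xb(x)\,dx=1$. Let $K$ be symmetric and efficient, of degree $m$. By Lemma 2.1(a), the statistic
$$m\int_1^2b(x)K(x,X_2,\dots,X_m)\,dx$$
is unbiased for $a(\alpha)\lambda^j$. It is square-integrable, because $f_\theta$ is bounded below on $[1,2]$.

Fix $\alpha$ with $a(\alpha)\ne0$. Then $m\ge2$, and we put $\nu=(m-1)\alpha$. Conditioning on $S=X_2+\dots+X_m$, which is sufficient for $\lambda$, gives a square-integrable statistic $\delta(S)$ with
$$\int_0^\infty\delta(s)s^{\nu-1}e^{-\lambda s}\,ds=a(\alpha)\Gamma(\nu)\lambda^{j-\nu},\qquad\lambda>0.$$
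The left side tends to $0$ as $\lambda\to\infty$, so $\nu>j$. By uniqueness of Laplace transforms, $\delta(s)$ is a nonzero multiple of $s^{-j}$. Square-integrability then forces
$$(m-1)\alpha>2j.$$
Letting $\alpha\downarrow\alpha_0$ proves the lower bounds. The last assertion follows in the same way. Indeed, $h$ is analytic, being the mean of $K$, so for nonconstant $h(\alpha)$ there are arbitrarily small $\alpha$ with $h'(\alpha)\ne0$.

*Upper bounds.* We use an unbiased version of the familiar one-step correction. For kernels acting on disjoint sets of variables,
$$\pi_\theta(KK')=(E_\theta K')\pi_\theta K+(E_\theta K)\pi_\theta K'.$$
Let $h=h_1/h_2$, where $h_1$ and $h_2$ have efficient kernels $K_1$ and $K_2$. Let $V$ and $\Lambda$ be any square-integrable unbiased kernels for $h$ and $1/h_2$. Using disjoint variables in each product, form
$$K=V+\Lambda\,(K_1-VK_2).$$
This kernel is square-integrable and has mean $h$. Its projection is $(\pi_\theta K_1-h\,\pi_\theta K_2)/h_2$, which is the efficient influence function of $h$. Its degree is $\deg\Lambda+\max\{\deg K_1,\deg V+\deg K_2\}$.

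Papadatos (2022, Theorem 2.1 and Corollary 2.1) gives a square-integrable unbiased estimator $u_0$ of $\alpha$ from six observations. He also gives an unbiased estimator $u_1$ of $\lambda$ from $N\ge6$ observations, which is square-integrable when $N\alpha>2$. In addition, let
$$\Lambda_0=\frac{N-T_2(X_1,X_2)}{X_1+\dots+X_N}.$$
The numerator is scale-free, and hence independent of the denominator. So for $N\alpha>2$ the kernel $\Lambda_0$ is square-integrable, with mean $\lambda/\alpha$. Finally, the kernel $x_1$ is efficient for $\alpha/\lambda$. With $K^*$ the kernel of Theorem 2.1, the following choices complete the proof.

| $h$ | $K_1$ | $K_2$ | $V$ | $\Lambda$ | degree |
|---|---|---|---|---|---|
| $1/\alpha$ | $K^*$ | $x_1$ | $T_2$ | $\Lambda_0$ | $N+5$ |
| $\alpha$ | $x_1$ | $K^*$ | $u_0$ | $u_1$ | $N+11$ |
| $\lambda$ | $1$ | $K^*$ | $u_1$ | $u_1$ | $2N+5$ |

∎

**Remark 2.1.** Let $U_n$ be the $U$-statistic of $K^*$. It is unbiased for every $n\ge5$, and for each fixed $\theta$,
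$$\operatorname{Var}_\theta U_n=\frac{\psi_1(\alpha)}{n\lambda^2(\alpha\psi_1(\alpha)-1)}+O(n^{-2}).$$
By the delta-method, $\overline X_n/U_n$ and $1/U_n$ are asymptotically normal and efficient for $\alpha$ and $\lambda$. Thus a ratio of $U$-statistics achieves on all of $\Theta$ what, by Theorem 2.2, no single $U$-statistic can.

## 3 Efficient U-statistics for the two-parameter Beta distribution

In this section the observations are Beta, $\gamma=\alpha+\beta$, and $h=\kappa=1/\gamma$. Put
$$R(z)=\frac1{\psi_1(z)},\qquad\rho(z)=\frac{R(z)}z,\qquad g(z)=R(z)-z+\frac12,$$
and
$$\Delta=R(\gamma)-R(\alpha)-R(\beta)=\tfrac12+g(\gamma)-g(\alpha)-g(\beta).$$
Then $\det J=\psi_1(\alpha)\psi_1(\beta)\psi_1(\gamma)\Delta$. With $\ell_1(x)=\log x$ and $\ell_2(x)=\log(1-x)$, inverting $J$ gives
$$\phi_\theta=\sum_{j=1}^2c_j(\theta)\big(\ell_j-E_\theta\ell_j(X)\big),\qquad(c_1,c_2)=-\frac{R(\gamma)}{\gamma^2\Delta}\big(R(\alpha),R(\beta)\big).\tag{3.1}$$
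Consequently
$$w_\theta=-\frac{\rho(\gamma)}\Delta\big\{\rho(\alpha)\,\alpha\mathcal S_\theta\ell_1+\rho(\beta)\,\beta\mathcal S_\theta\ell_2\big\}.\tag{3.2}$$

**Theorem 3.1.** In the Beta model there is a kernel of degree five, with finite moments of all orders, that is efficient for $1/(\alpha+\beta)$ on $\Theta$. No kernel of degree at most four is efficient for $1/(\alpha+\beta)$ on any nonempty open subset of $\Theta$.

The difficulty lies in the factor $1/\Delta$, for which the geometric series (2.9) has no obvious analogue. We first study $\Delta$ for complex arguments.

**Lemma 3.1.** The function $\psi_1$ has no zeros in $\operatorname{Re}z\ge0$, and $y^{-1}\operatorname{Im}R(iy)$ is strictly increasing for $y>0$.

**Proof:** The series and the reflection formula for $\psi_1$ give $iy\psi_1(iy)=A(y)-iH(y)$, where
$$A(y)=\sum_{j\ge1}\frac{2jy^2}{(j^2+y^2)^2},\qquad H(y)=\frac1{2y}+\frac{\pi^2y}{2\sinh^2\pi y}.$$
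We have $z\psi_1(z)=1/z+z\psi_1(z+1)$. The last term is bounded and holomorphic on $\operatorname{Re}z\ge0$, and its real part on the imaginary axis is $A$. By Poisson's formula, $\operatorname{Re}(z\psi_1(z))>0$ at every $z\ne0$ of that half-plane. This proves the first assertion.

For the second, put $v(x)=2x(x^2-1)/(1+x^2)^3$, so that $y^3A'(y)=2y\sum_{j\ge1}v(j/y)$. Here $v(0)=0$, $v'(0)=-2$ and $\int_0^\infty v=0$. The third Bernoulli polynomial is bounded in modulus by $\sqrt3/36$ on $[0,1]$. The Euler–Maclaurin formula therefore gives
$$\Big|y^3A'(y)-\frac13\Big|\le\frac{\sqrt3}{108\,y}\int_0^\infty|v'''(x)|\,dx.$$

Now $v''(x)=24x(x^4-5x^2+2)/(1+x^2)^5$ has two positive zeros, and the numerator of $v'''$ is a cubic in $x^2$. So $v''$ has exactly one extremum on each of its three intervals of constant sign.

On the first interval $(x^4-5x^2+2)(1+x^2)^2\le2$, and hence
$$v''(x)\le48x(1+x^2)^{-7}\le48\cdot13^{-1/2}(13/14)^7<7.93.$$
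On the other two intervals we use $|v''|\le12|t^2-7t+8|/t^4$, where $t=1+x^2$. The maxima of this bound are at $t=(21\mp\sqrt{185})/4$, and they are less than $1.57$ and $0.05$. Thus $\int|v'''|\le2(7.93+1.57+0.05)=19.1$, and
$$|y^3A'(y)-1/3|\le0.31/y.\tag{3.3}$$

It follows that $A'>0$ for $y\ge1$. For $y<1$, every term of the series for $A'$ is positive. Since $A(\infty)=1$, we conclude that $0<A<1$. Also $H\ge1/(2y)$ and $H'\le-1/(2y^2)$. Therefore
$$A\Big(A+\frac{H^2}A\Big)'=A'\Big(A-\frac{H^2}A\Big)+2HH'\le A'\Big(1-\frac1{4y^2}\Big)-\frac1{2y^3}.$$
The right side is negative for $y\le1/2$. For $y>1/2$ it is negative by (3.3), because
$$(1/3+0.31x)(1-x^2/4)<1/2,\qquad0<x<2.$$
Indeed, this cubic is concave on $(0,2)$, and at $x=0.85$ its value is below $0.49$ and its derivative lies in $(0,0.001)$. Hence $y^{-1}\operatorname{Im}R(iy)=(A+H^2/A)^{-1}$ is strictly increasing. ∎

**Lemma 3.2.** The functions $1\pm2g$ have no zeros in $\operatorname{Re}z>0$. For every $\varepsilon>0$, the modulus $|\Delta|$ is bounded away from zero on $\{\operatorname{Re}\alpha\ge\varepsilon,\ \operatorname{Re}\beta\ge\varepsilon\}$.

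**Proof:** By Lemma 3.1, $g$ is holomorphic on the closed right half-plane, and $g(0)=1/2$. By Stirling's expansion, $g$ and $g'$ tend to $0$ at infinity there. We have
$$\frac\Delta\alpha=\int_0^1\{g'(\beta+s\alpha)-g'(s\alpha)\}\,ds,$$
and a similar formula holds for $\Delta/\beta$. So $\Phi=(1/\alpha+1/\beta)\Delta$ is bounded and holomorphic on the product of the two closed half-planes.

Let $I(y)=\operatorname{Im}R(iy)$. For real nonzero $a,b$,
$$\operatorname{Re}\Phi(ia,ib)=\frac{a+b}{ab}\{I(a+b)-I(a)-I(b)\}.$$
By Lemma 3.1, the expression in braces is positive when $a,b>0$. Since $I$ is odd, this expression is symmetric in $a$, $b$ and $-a-b$, and it changes sign when all three do. It therefore has the sign of $ab(a+b)$. Thus $\operatorname{Re}\Phi(ia,ib)>0$ almost everywhere. Poisson's formula, applied in each variable, gives $\operatorname{Re}\Phi>0$ when $\operatorname{Re}\alpha,\operatorname{Re}\beta>0$. In particular, $\Delta\ne0$ there.

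As $t\to+\infty$, locally uniformly in $\operatorname{Re}z>0$,
$$2\Delta(z,t)\to1-2g(z),\qquad2\Delta(z/2+it,z/2-it)\to1+2g(z).$$
Neither limit vanishes identically, so by Hurwitz's theorem neither has a zero.

Finally, take any sequence in $\{\operatorname{Re}\alpha,\operatorname{Re}\beta\ge\varepsilon\}$. Along a subsequence, each of $\alpha,\beta,\gamma$ converges or tends to infinity. If one of them tends to infinity, then at least two do. Hence $2\Delta$ tends to a value of $2\Delta$, to a value of $1\pm2g$, or to $1$. None of these is zero. ∎

Call a Borel function $\zeta$ on $(0,\infty)^d$ *slow* if $|\zeta(t)|\le C_\varepsilon e^{\varepsilon\sum t_j}$ for every $\varepsilon>0$. Let $\mathcal M$ be the algebra of functions $c+\hat\zeta(z)$, where $c$ is a constant and $\zeta$ is slow on $(0,\infty)$.

**Lemma 3.3.** We have $\rho\in\mathcal M$. The function $1/\Delta$ is a finite sum of products $L_1(\alpha)L_2(\beta)L_3(\gamma)$ with $L_j\in\mathcal M$, plus $\hat M(\alpha,\beta)$ for some slow function $M$ on $(0,\infty)^2$.

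**Proof:** Let $\mathcal H$ be the class of functions that, for every $\varepsilon>0$, are holomorphic on $\{\operatorname{Re}z_j>\varepsilon,\ j\le d\}$ and have uniformly bounded $L^2$ norms on the planes $\operatorname{Re}z=\text{const}$ in that set. By the Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III, Theorem 3.1), these are exactly the transforms $\hat\zeta$ with $e^{-\varepsilon\sum t_j}\zeta\in L^2((0,\infty)^d)$ for every $\varepsilon>0$. Applying the Cauchy–Schwarz inequality to a convolution, we see that a product of two members of $\mathcal H$ is the transform of a slow function.

Suppose that $L=c+\hat\zeta\in\mathcal M$ has $c\ne0$ and no zeros in $\operatorname{Re}z>0$. By the Riemann–Lebesgue lemma, $1/L$ is bounded on each half-plane $\operatorname{Re}z\ge\varepsilon$. The identity
$$\frac1L=\frac1c-\frac{\hat\zeta}{c^2}+\frac{\hat\zeta}{c^2}\cdot\frac{\hat\zeta}{L}$$
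then shows that $1/L\in\mathcal M$.

By (2.8) and Lemma 3.1, this gives $\rho\in\mathcal M$, with constant term $1$. By (2.8) again, $1-2g=\rho(1+\hat\xi)$, so $g$ is the transform of a slow function. Lemma 3.2 then gives $1/(1\pm2g)\in\mathcal M$.

Set $\Pi=(1-2g(\alpha))(1-2g(\beta))(1+2g(\gamma))$ and
$$Z=2\Delta-\Pi=4g(\alpha)g(\gamma)+4g(\beta)g(\gamma)-4g(\alpha)g(\beta)-8g(\alpha)g(\beta)g(\gamma).$$
The function $g$ is bounded and belongs to $\mathcal H$, and any two of $\alpha,\beta,\gamma$ are linear coordinates. Hence $Z\in\mathcal H$. Now write
$$\frac1{2\Delta}=\frac1\Pi-\frac Z{\Pi^2}+\frac Z{\Pi^2}\cdot\frac Z{2\Delta}.$$
The first two terms are sums of products of the required kind. By Lemma 3.2, the last term is a product of two members of $\mathcal H$. ∎

Let $\Omega=\{u,v>0:u+v<1\}$ and $\omega(u,v)=(1-u)^{-1}+(1-v)^{-1}$. We call a function $F(x;\theta)$ *tame* if
$$F(x;\theta)=E_\theta F_0(x;X)+\frac1{B(\alpha,\beta)}\iint_\Omega F_1(x;u,v)u^{\alpha-1}v^{\beta-1}\,du\,dv,\tag{3.4}$$
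where $F_0$ and $F_1$ are Borel, continuously differentiable in $x$, and satisfy, for every $\varepsilon>0$,
$$\begin{aligned}
|F_0(x;s)|+\tau(x)|\partial_xF_0(x;s)|&\le C_\varepsilon(1+|\log\tau(x)|)\,\tau(s)^{-\varepsilon},\\
|F_1(x;u,v)|+\tau(x)|\partial_xF_1(x;u,v)|&\le C_\varepsilon(1+|\log\tau(x)|)\,(uv)^{-\varepsilon}\omega(u,v).
\end{aligned}$$
Tame functions form a vector space.

**Lemma 3.4.** (a) The functions $\alpha\mathcal S_\theta\ell_1$ and $\beta\mathcal S_\theta\ell_2$ are tame.

(b) Let $\zeta$ and $M$ be slow. If $F$ is tame, then so are its products with $\hat\zeta(\alpha)$, $\hat\zeta(\beta)$, $\hat\zeta(\gamma)$ and $\hat M(\alpha,\beta)$.

(c) If $F$ is tame, then $F(x;\theta)=E_\theta W(x;X_1,X_2)$ for a Borel function $W$ that is continuously differentiable in $x$ and satisfies (2.4).

**Proof:** (a) In (2.3) substitute $u=ab/x$ and $v=(1-a)(1-b)/(1-x)$. The quadratic $(z-a)(z-b)$ takes the values $ux$, $\tau(x)(u+v-1)$ and $v(1-x)$ at $z=0,x,1$. So the substitution maps $\{0<a<x<b<1\}$ bijectively onto $\Omega$. Its Jacobian gives
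$$\frac{da\,db}{\tau(a)\tau(b)}=\frac{du\,dv}{uv(b-a)}.$$
Hence
$$\mathcal S_\theta\ell_1(x)=\frac1{B(\alpha,\beta)}\iint_\Omega k(x;u,v)u^{\alpha-1}v^{\beta-1}\,du\,dv,\qquad k=\frac{\log(b/a)}{b-a}=\int_0^\infty\frac{dz}Q,$$
where $Q=z^2+(1-v+(u+v)x)z+ux$. Integration by parts in $u$ shows that $\alpha\mathcal S_\theta\ell_1$ has the form (3.4), with
$$F_0(x;s)=s\,k(x;s,1-s),\qquad F_1=-u\,\partial_uk.$$

Since $Q\ge\frac12(z+1-v)(z+ux)$, we have $k\le2(1-\log(ux))/(1-v)$. Each of $u\partial_uQ$, $x\partial_xQ$ and $ux\,\partial_u\partial_xQ$ lies in $[0,Q]$. So the corresponding derivatives of $k$ are bounded in modulus by $k$, $k$ and $3k$. This proves that $\alpha\mathcal S_\theta\ell_1$ is tame. The second function is tame by symmetry, because $\mathcal S_{(\alpha,\beta)}\ell_2(x)=-\mathcal S_{(\beta,\alpha)}\ell_1(1-x)$.

(b) Suppress $x$, and extend $F_1$ by zero outside $\Omega$. By Fubini's theorem, the products with $\hat\zeta(\alpha)$, $\hat\zeta(\gamma)$ and $\hat M$ have the form (3.4). In each case $F_0$ is replaced by $0$, and $F_1$ is replaced by, respectively,
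$$\frac{F_0(1-v)}{1-v}\,\zeta\Big(\log\frac{1-v}u\Big)+\int_0^\infty\zeta(t)F_1(ue^t,v)\,dt,$$
$$F_0\Big(\frac u{u+v}\Big)\zeta\big(-\log(u+v)\big)+\int_0^\infty\zeta(t)F_1(ue^t,ve^t)\,dt,$$
$$\int_u^{1-v}F_0(s)M\Big(\log\frac su,\log\frac{1-s}v\Big)\frac{ds}{\tau(s)}+\int_0^\infty\!\!\int_0^\infty M(t_1,t_2)F_1(ue^{t_1},ve^{t_2})\,dt_1\,dt_2 .$$

Put $l=-\log(uv)$. Wherever these terms are nonzero, the following hold:

- The arguments of $\zeta$ and $M$ are at most $l$, so these factors are at most $C_\varepsilon(uv)^{-\varepsilon}$ in modulus.
- The argument $s$ of $F_0$ satisfies $\tau(s)\ge uv$.
- The argument $(u',v')$ of $F_1$ satisfies $u\le u'\le1-v$ and $v\le v'\le1-u$.

Moreover, $\int_u^{1-v}ds/\tau(s)\le l$, and the same holds with $u$ and $v$ interchanged. Consequently the integrals of $\omega$ that arise are at most $l(1+\omega(u,v))$, $2l$ and $2l^2$, respectively. Powers of $l$ are absorbed in $(uv)^{-\varepsilon}$, and the required bound follows. The same estimates apply to the $x$-derivatives and justify differentiation under the integrals. The product with $\hat\zeta(\beta)$ is handled symmetrically.

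(c) With $U=y_1y_2$ and $V=(1-y_1)(1-y_2)$, define
$$W(x;y_1,y_2)=F_0(x;y_1)+\frac{y_2-y_1}2\int_{y_1}^{y_2}F_1\Big(x;\frac Uy,\frac V{1-y}\Big)\frac{dy}{\tau(y)}.$$
Multiply the double integral in (3.4) by $1=\int f_\theta(y)\,dy$, and substitute $U=uy$, $V=v(1-y)$. The condition $u+v<1$ says that $y$ lies between the two numbers $y_1,y_2$ determined by $(U,V)$. The pair $(X_1X_2,(1-X_1)(1-X_2))$ has density
$$\frac{2U^{\alpha-1}V^{\beta-1}}{B(\alpha,\beta)^2\,|y_1-y_2|}.$$
As in Lemma 2.2, this proves that $W$ is unbiased for $F$.

For the bound, note that $uv\ge UV=\tau(y_1)\tau(y_2)$ along the path of integration. If $y_1<y_2$, then $1-V\ge y_2-y_1$, and so
$$(y_2-y_1)\int_{y_1}^{y_2}\frac{dy}{\tau(y)\,(1-V/(1-y))}=\frac{y_2-y_1}{1-V}\log\frac{y_2^2(1-y_1)}{y_1^2(1-y_2)}\le-2\log(UV).$$
The other term of $\omega$ is treated symmetrically, and (2.4) follows. ∎

**Proof of Theorem 3.1:** By (3.2), Lemma 3.3 and parts (a) and (b) of Lemma 3.4, the function $w_\theta(x)$ is tame. Lemma 3.4(c) and Proposition 2.1 now give the kernel of degree five.

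For the lower bound, suppose that $K$ is symmetric, of degree four, and efficient on $\Theta_0$. Put $p_i=\prod_{j\ne i}x_j$ and $\bar p_i=\prod_{j\ne i}(1-x_j)$. The role of (2.10) is played by
$$\sum_{i=1}^4(2x_i-1)-\sum_{i=1}^4(2-x_i)p_i+\sum_{i=1}^4(1+x_i)\bar p_i=0.\tag{3.5}$$
This holds because the three sums equal $2e_1-4$, $2e_3-4e_4$ and $4-2e_1+2e_3-4e_4$.

Let $\theta\in\Theta_0$, $\theta_1=(\alpha+1,\beta)$ and $\theta_2=(\alpha,\beta+1)$. Then $xf_\theta=\mu f_{\theta_1}$ and $(1-x)f_\theta=(1-\mu)f_{\theta_2}$, where $\mu=\alpha/\gamma$. Multiply (3.5) by $K$ and take expectations. Symmetry and Lemma 2.1(b) give
$$2\mu\Psi(\theta_1,\theta)-\frac1\gamma-2\mu^3\Psi(\theta,\theta_1)+2(1-\mu)^3\Psi(\theta,\theta_2)+\frac{\mu^4-(1-\mu)^4}{\gamma+1}=0.\tag{3.6}$$
Here $\Psi$ is the explicit function given by (2.1) and (3.1), with $m=4$. It is real-analytic on $\Theta\times\Theta$, so (3.6) holds on all of $\Theta$.

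Fix $\beta$ and let $\alpha\to0$. Since $R(\alpha)\sim\alpha^2$ and $\Delta\sim\alpha R'(\beta)$, we have
$$c_1(\theta)=O(\alpha),\qquad\alpha c_2(\theta)\to-d(\beta),\qquad\text{where }d(\beta)=-\frac1{\beta^2\psi_1'(\beta)}>0.$$
Passing from $\theta$ to $\theta_1$ changes the mean of $(\ell_1(X),\ell_2(X))$ by $(1/\alpha-1/\gamma,\,-1/\gamma)$. Passing from $\theta$ to $\theta_2$ changes it by $(-1/\gamma,\,\alpha/(\beta\gamma))$. It follows that
$$2\mu\Psi(\theta_1,\theta)\to\frac{d(\beta)}{2\beta^2},\qquad\Psi(\theta,\theta_1)=O(1/\alpha),\qquad\Psi(\theta,\theta_2)\to\frac1{\beta+1}+\frac{d(\beta+1)}{4\beta^2}.$$
In the limit, (3.6) becomes
$$d(\beta)+d(\beta+1)=\frac{2\beta}{\beta+1},\qquad\beta>0.$$
As $\beta\to0$, the left side tends to $d(1)>0$ and the right side tends to $0$. This contradiction completes the proof. ∎

**Remark 3.1.** (a) The lower bounds concern exact asymptotic efficiency on an open set. They do not say how closely kernels of degree three or four can approach the Cramér–Rao bound, and we leave this question open.

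(b) The kernels of degree five involve integrals, and we do not claim that they are positive. They mark the limit of the $U$-statistic method, while the kernels of degree two remain far easier to compute.
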